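# Predictive Coding Graphs Form a Strict Hierarchy Above Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding graphs (PCGs) contain feedforward networks, which are already universal approximators. We ask whether extra connections can achieve anything that extra nodes cannot, and answer this for tanh PCGs on tasks with several correct outputs. Without feedback into the input, we prove that PCGs form an infinite strict hierarchy, indexed by a graph invariant that we call the loop rank. No amount of width or depth makes up for a missing unit of loop rank. We characterize each level exactly, and show that on $d$-dimensional data the hierarchy ends precisely at level $d+1$. A single backward connection into the input solves every task, including tasks that lie on no level.

| Connections added to a hierarchical network of unrestricted size | Solvable tasks |
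|---|---|
| Forward skip connections | Level 0, as for feedforward networks |
| Any number of self-connections | At most level 1 |
| Lateral connections in any number of layers of width $\le n$ | At most level $n$ |
| $k$ backward connections between hidden nodes | Exactly level $k$ |
| One backward connection into the input | All tasks |

*Table 1: What each type of connection contributes during testing.*

## 1 Introduction

Predictive coding networks (PCNs) compute their output by minimizing a sum of squared prediction errors. Predictive coding graphs (PCGs) do the same on an arbitrary directed graph [2]. Van Zwol [1] proved that PCNs agree with feedforward neural networks (FNNs) during testing, and that PCGs include PCNs. The universal approximation theorem (UAT) [3] therefore applies to both. That work leaves open what is gained from the backward, lateral and self-connections of a PCG.

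For continuous functions on compact sets, the UAT leaves these connections nothing to add except efficiency. This covers the regime treated by recent theory. Contractive circular PCNs compute the unique fixed point of a deep equilibrium model [4], and regular contractive implicit models represent exactly the locally Lipschitz maps [5]. However, a PCG can have several minimizers, and many tasks have several correct answers, such as solving an equation or finding an eigenvector. We therefore ask: *which of these tasks can a given topology solve, if size is no object?*

The closest result that we know is due to Florence et al. [6], who show that minimizing the output of an unconstrained network approximates every set-valued map with closed graph. One might expect PCGs to become equally universal as soon as they contain a loop. We show that they do not. Our answer rests on two observations.

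The first is that loops placed in series can be merged, so that only interlocking loops count. This gives an exact description of what each loop rank can solve. The second is that a PCG cannot switch off unwanted minimizers at will, because their signed count is always one. Keeping all of them correct takes room, and a Borsuk–Ulam argument measures how much. To our knowledge, this gives the first infinite, size-independent hierarchy of PCG topologies.

## 2 Results

We first characterize the levels and separate them. We then locate the top level, and finally treat feedback into the input.

We use the PCG of [1], with biases and $f=\tanh$. Its energy is
$$
E_G=\sum_{\alpha=1}^N\epsilon_\alpha^2,\qquad \epsilon_\alpha=a_\alpha-\tanh\Big(\sum_\beta w_{\alpha\beta}a_\beta+b_\alpha\Big).
$$
During testing, the first $n_x$ nodes are clamped to the input $x$. The energy is minimized jointly over the remaining *free* nodes, of which the last $n_y$ form the output. A PCN is the special case with layers $0,\dots,L$ and connections only from each layer to the next.

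**Definition 1.** A *task* consists of a nonempty compact set $X\subset(-1,1)^{n_x}$ and a relatively open set $U\subset X\times(-1,1)^{n_y}$ whose slices $U_x=\{y:(x,y)\in U\}$ are all nonempty. A PCG *solves* the task if, for every $x\in X$, the minimum of $E_G$ is attained and every minimizer has its output in $U_x$.

Openness expresses an error tolerance. For example, the UAT concerns the tasks $U_x=\{y:|y-g(x)|<\eta\}$ with $g$ continuous. A PCG need not produce all correct answers, but it must never produce a wrong one.

**Definition 2.** Draw an edge $\beta\to\alpha$ between free nodes whenever $w_{\alpha\beta}\ne0$. The strongly connected components of this graph are the *modules* of the PCG. The *loop rank* is the least $k$ such that each module can be made acyclic by deleting at most $k$ of its nodes, where a self-connection counts as a cycle. The PCG has *input feedback* if some free node has a nonzero connection into an input node.

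*Level $k$* is the class of tasks solved by some PCG with loop rank at most $k$ and no input feedback.

The number of nodes, the number of modules and the weights are all unrestricted.

### 2.1 Loop rank $k$ is equivalent to $k$ backward connections

The *suspension* of a nonempty set $V$ in Euclidean space is the double cone $\Sigma V=\{(t,(1-|t|)y):|t|\le1,\ y\in V\}$. Writing $D^k$ for the unit ball of $\|\cdot\|_1$ in $\mathbb R^k$, its $k$-fold iterate is
$$
\Sigma^kV=\{(u,(1-\|u\|_1)y):u\in D^k,\ y\in V\}.
$$

**Theorem 1.** *For every task and every $k\ge0$, the following are equivalent.*

*(a) The task is on level $k$.*

*(b) It is solved by a PCN with $L=4$ to which $k$ backward connections between hidden nodes have been added.*

*(c) There are continuous maps $\Phi:X\times\mathbb R^k\to\mathbb R^k$ and $Y:X\times\mathbb R^k\to\mathbb R^{n_y}$, with $\Phi$ bounded, such that $z=\Phi(x,z)$ implies $Y(x,z)\in U_x$.*

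*(d) There is a continuous map $s:X\times D^k\to\mathbb R^k\times\mathbb R^{n_y}$ such that $s(x,\zeta)\in\Sigma^kU_x$ everywhere, and $s(x,\zeta)=(\zeta,0)$ for $\zeta\in\partial D^k$.*

We call a pair $(\Phi,Y)$ as in (c) a *$k$-system* for the task. Appendix A.1 contains the proof, whose main step is as follows. Without input feedback, the minimizers are the states in which all free errors vanish. Two modules in series thus solve $z_1=\Phi_1(x,z_1)$ and then $z_2=\Phi_2(x,z_1,z_2)$. We store the state of the second module in the amplified error of the first:
$$
z_2:=K\big(z_1-\Phi_1(x,z_1)\big).\tag{1}
$$
Since $\Phi_2$ is bounded, the second equation alone now forces the first to hold up to $O(1/K)$. Hence one module can do the work of both.

For $k=0$, condition (d) asks for a continuous choice of correct answer, which is exactly what FNNs can provide. Each further backward connection suspends the set of correct answers once more. The link between families of fixed points and suspensions is classical in topology [7], and (1) is a concrete analogue of the multiplication of the monad $\Omega^k\Sigma^k$ [8].

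The first four rows of Table 1 follow. In particular, *all self-connections of a hierarchical network together are worth at most one backward connection*. Also, a PCG without input feedback whose minimizer is always unique can only solve tasks on level 0. Indeed, its minimizer has a compact graph and is therefore continuous in $x$.

### 2.2 Every level is larger than the previous one

The separating task comes from rank-one matrix factorization. For a symmetric $m\times m$ matrix $A$ with $\|A\|_{\rm op}\le1$ and a vector $h\in\mathbb R^m$ with $|h|\le1$, let
$$
\mathcal L(\theta)=\tfrac14\|\theta\theta^\top-A\|_F^2-h\cdot\theta,\qquad \nabla\mathcal L(\theta)=|\theta|^2\theta-A\theta-h.
$$
The *stationary point task* is: given $(A,h)$, return any $\theta$ with $|\nabla\mathcal L(\theta)|<\eta$. To fit the range of tanh, we encode the input as $x=(A,h)/2$ and the output as $y=\theta/2$.

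Fix a unit vector $e$. For a unit vector $v$ and $0\le\lambda\le1$, let $x(v,\lambda)$ encode $A=2vv^\top-I$ and $h=\lambda v$. Define
$$
X_m=\{x(v,0):|v|=1\}\cup\{x(\pm e,\lambda):0\le\lambda\le1\}.
$$
This is a real projective space with a segment attached. Its dimension is $m-1$ for $m\ge2$, and $1$ for $m=1$.

**Theorem 2.** *For every $m\ge1$ and $0<\eta\le1/4$, the stationary point task is on level $m$. It is not on level $m-1$, even when its inputs are restricted to $X_m$.*

The proof is in Appendix A.2. For the idea, note that $x(v,0)=x(-v,0)$, and that the stationary points at this input are $0$ and $\pm v$. The attached segment forces the PCG to keep a minimizer for each of $v$ and $-v$. These two minimizers have different outputs, so they need different states $z,z'\in\mathbb R^k$. The difference $z-z'$ then behaves like a nowhere vanishing odd map $S^{m-1}\to\mathbb R^k$, which requires $k\ge m$.

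The states need not depend continuously on $v$, so the proof counts pairs of states modulo 2. A related squaring argument underlies the parametrized Borsuk–Ulam theorem of [9].

As a consequence, every PCG with loop rank below $m$ and no input feedback has, on some input, a global minimizer whose residual is at least $1/4$. With $m$ backward connections, the residual can be made arbitrarily small on all inputs.

### 2.3 The dimension of the data bounds the hierarchy

**Theorem 3.** *Let $X$ be homeomorphic to a finite simplicial complex of dimension $d$. A task on $X$ that is on some level is on level $d+1$. For every $d\ge1$, the number $d+1$ cannot be lowered.*

This includes compact smooth data manifolds. The bound does not depend on the number of input or output nodes.

Appendix A.3 gives the proof, which uses condition (d). After more than $d$ suspensions, the Freudenthal suspension theorem allows any further suspension to be undone, one simplex of $X$ at a time.

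Theorems 1 and 3 combine into a complete criterion: a task on such an $X$ is solvable without input feedback if and only if (d) holds with $k=d+1$. Together with Theorem 2, they show that on data of dimension at most $d$, with $d\ge1$,
$$
\text{level }0\subsetneq\text{level }1\subsetneq\dots\subsetneq\text{level }(d+1)=\text{level }(d+2)=\cdots.
$$

### 2.4 One connection into the input exceeds every level

In the identity $E_G=E_N+C$ of [1], which relates the PCG and PCN energies, the constant $C$ is the squared error of the input nodes. Input feedback makes this term depend on the free nodes.

**Theorem 4.** *Every task is solved by a PCN to which one connection from a hidden node to an input node has been added. In contrast, for $m\ge2$ the following task is on no level: given $x(v,0)$, return any $\theta$ with $v\cdot\theta\ne0$.*

See Appendix A.4 for the proof. The construction lets hidden nodes propose an answer and score it, and a good score slightly lowers the error of one input node. Optimizing a learned score is the idea of [6]. The additional difficulty in a PCG is that the scoring nodes are themselves free, and could falsify the score. A sufficiently weak feedback weight prevents this.

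The second statement extends the familiar obstruction to choosing signs continuously (cf. [10]) to networks with any number of loops. At the input $x(v,0)$, the global minimizers of $\mathcal L$ are $\pm v$. So $m$ backward connections suffice to find *some stationary point* of $\mathcal L$, while finding a *minimizer* requires input feedback.

## 3 Discussion

We have shown that the inclusion of FNNs in PCGs [1] is strict at unlimited size and fixed accuracy, and that it refines into a hierarchy. The non-feedforward blocks of the weight matrix play different roles. Self-connections reach at most the first level, lateral connections are limited by the width of their layer, and each backward connection between hidden nodes adds one level. Connections that predict the input, which are the original motif of predictive coding, remove the restriction altogether.

The hierarchy reflects a particular feature of the PCG energy. Iterating a recurrent network generally avoids its unstable fixed points. In a PCG without input feedback, all fixed points are global minimizers, so all of them must give correct outputs.

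Our results have several limitations. Like the UAT, they concern correctness on all inputs, and do not bound the fraction of inputs on which a network fails. They concern exact minimization, and make no claim that gradient-based inference finds a minimizer or that learning finds the weights. The lower bounds also use boundedness of the activation. A ReLU loop $z=\max(0,z+g(x,z))$ with $g\ge0$ can discard states by making $g$ positive on them, so our degree argument does not apply to it. Quantitative versions, with bounds on size and on the probability of failure, remain open.

## References

[1] B. van Zwol. Predictive coding graphs are a superset of feedforward neural networks. arXiv:2603.06142, 2026.

[2] T. Salvatori et al. Learning on arbitrary graph topologies via predictive coding. *NeurIPS*, 2022.

[3] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.

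[4] T. Salvatori and M. Forasassi. Circular predictive coding unlocks effective depth. arXiv:2611.27610, 2026.

[5] J. Liu, L. Ding, S. Osher and W. Yin. Expressive power of implicit models: rich equilibria and test-time scaling. arXiv:2510.03638, 2025.

[6] P. Florence et al. Implicit behavioral cloning. arXiv:2109.00137, 2021.

[7] A. Dold. The fixed point index of fibre-preserving maps. *Invent. Math.* 25, 1974.

[8] J. P. May. *The Geometry of Iterated Loop Spaces*. Springer, 1972.

[9] T. Schick, R. S. Simon, S. Spież and H. Toruńczyk. A parametrized version of the Borsuk–Ulam theorem. *Bull. London Math. Soc.* 43, 2011.

[10] N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[11] N. G. Lloyd. *Degree Theory*. Cambridge University Press, 1978.

[12] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[13] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

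## A Proofs

We use the UAT in the following form. A continuous map $g$ from a compact subset of Euclidean space to $(-1,1)^n$ can be approximated uniformly by two consecutive tanh layers. This is [3] applied to $\operatorname{artanh}g$. We also need that systems tolerate small errors.

**Lemma 1.** *If $(\Phi,Y)$ is a system for a task, then there is $\delta>0$ such that $|z-\Phi(x,z)|\le\delta$ and $|y-Y(x,z)|\le\delta$ imply $(x,y)\in U$. This holds for any choice of norms.*

*Proof.* Otherwise, take counterexamples $(x_j,z_j,y_j)$ for $\delta=1/j$. Since $X$ is compact and $\Phi$ is bounded, a subsequence converges. Its limit satisfies $z=\Phi(x,z)$ and $y=Y(x,z)$, so $(x,y)\in U$. As $U$ is open in $X\times\mathbb R^{n_y}$, this is a contradiction. ∎

### A.1 Loop rank $k$ is equivalent to $k$ backward connections

*Proof of Theorem 1.* Without input feedback, the errors of the input nodes depend only on $x$. The predictions of the free nodes map the cube $[-1,1]^{N-n_x}$ to itself, so by Brouwer's theorem some state has all free errors zero. Hence the minimizers are exactly these *zero-error states*.

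**(a) ⇒ (c).** Number the modules $1,\dots,M$ so that edges between different modules go forward. In module $i$, choose a set $T_i$ of at most $k$ nodes that meets every cycle. Store their activities in $z_i\in\mathbb R^k$, adding unused coordinates if needed.

Every cycle lies in a module, so the free nodes outside $\bigcup_iT_i$ form an acyclic graph. Given $x$ and $z=(z_1,\dots,z_M)$, compute these nodes by a forward pass. Let $Y(x,z)$ be the resulting output, and let $\Phi_i$ list the resulting predictions of $T_i$, with zeros in the unused coordinates. Then $\Phi_i$ is continuous and bounded, and depends only on $x,z_1,\dots,z_i$. Every solution of
$$
z_i=\Phi_i(x,z_1,\dots,z_i),\qquad 1\le i\le M,\tag{2}
$$
gives a zero-error state. So (2) is an $Mk$-system for the task.

It remains to reduce any system of the form (2) with $M\ge2$ blocks to one with $M-1$ blocks. Take $\delta$ from Lemma 1, and $K>0$ with $\sup|\Phi_M|\le K\delta$. In $\Phi_M$ and in $Y$, substitute
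$$
z_M:=K\big(z_{M-1}-\Phi_{M-1}(x,z_1,\dots,z_{M-1})\big).
$$
Keep the first $M-2$ equations, and replace the last two by
$$
z_{M-1}=\Phi_{M-1}+\Phi_M/K.
$$
The right-hand side is continuous and bounded. Every solution of the new equations satisfies $z_M=\Phi_M$ and $|z_{M-1}-\Phi_{M-1}|\le\delta$. It therefore solves (2) up to $\delta$, and its output is correct by Lemma 1. Induction on $M$ gives a $k$-system.

**(c) ⇒ (b).** Rescale $z$ so that $\Phi$ takes values in $[-\frac12,\frac12]^k$. The values of $Y$ at fixed points form a compact subset of $(-1,1)^{n_y}$. We may therefore clip $Y$ to a closed cube inside $(-1,1)^{n_y}$ without changing these values. Take $\delta$ from Lemma 1, and choose $R>0$ so that all coordinates of $\operatorname{artanh}(\Phi)/R$ and $\operatorname{artanh}(Y)/R$ lie in $[-\frac12,\frac12]$. Build the following network.

- Layer 1 has $n_x$ nodes with predictions $\tanh x$, and $k$ nodes $z$ with zero forward weights and biases.
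- Layers 2 and 3 compute vectors $q\approx\operatorname{artanh}(\Phi(x,z))/R$ and $q'\approx\operatorname{artanh}(Y(x,z))/R$, uniformly on $X\times[-1,1]^k$. The UAT applies because $x$ is a continuous function of $\tanh x$.
- Layer 4 is the output $y$, with prediction $\tanh(Rq')$.
- For each $i\le k$, one backward connection of weight $R$ runs from $q_i$ to $z_i$.

A zero-error state has $z=\tanh(Rq)\in(-1,1)^k$. If the approximations are accurate enough, it satisfies $|z-\Phi(x,z)|\le\delta$ and $|y-Y(x,z)|\le\delta$. Hence $y\in U_x$.

**(b) ⇒ (a).** Deleting the targets of the $k$ backward connections removes all cycles.

**(c) ⇒ (d).** Take $\delta$ from Lemma 1 for the norm $\|\cdot\|_1$. Let $B=\sup\|\Phi\|_1$ and $R=B+\delta+1$. Choose a continuous $\chi:\mathbb R^k\to[0,1]$ that equals $1$ for $\|z\|_1\le B+\delta$ and $0$ for $\|z\|_1\ge R$. Put $F(x,z)=z-\chi(z)\Phi(x,z)$. If $\|F(x,z)\|_1\le\delta$, then $\|z\|_1\le B+\delta$, so $\chi(z)=1$. Therefore
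$$
\Gamma=\{(x,Y(x,z)):\|F(x,z)\|_1\le\delta\}
$$
is a compact subset of $U$. Its slices $\Gamma_x$ are nonempty by Brouwer's theorem. Define
$$
u=\frac{F(x,R\zeta)}{\max(\delta,\|F(x,R\zeta)\|_1)},\qquad s(x,\zeta)=\big(u,\,(1-\|u\|_1)\,Y(x,R\zeta)\big).
$$
On $\partial D^k$ we have $u=\zeta$. Whenever $\|u\|_1<1$, we have $Y(x,R\zeta)\in\Gamma_x$. This proves (d), in the stronger form
$$
s(x,\zeta)\in\Sigma^k\Gamma_x\quad\text{for a compact set }\Gamma\subset U\text{ with nonempty slices}.\tag{3}
$$

**(d) ⇒ (c).** Write $s=(s_1,s_2)$. Set $\Phi(x,z)=z-s_1(x,z)$ and $Y(x,z)=s_2(x,z)$ for $z\in D^k$. Both maps vanish on $\partial D^k$, so we extend them by zero. A fixed point lies in $D^k$ and has $s_1=0$. Finally, $(0,s_2)\in\Sigma^kU_x$ means that $s_2\in U_x$. ∎

### A.2 Every level is larger than the previous one

For a $k$-system with $k\ge1$, we now write $F(x,z)=z-\Phi(x,z)$. All zeros of $F$ lie in a fixed open ball of $\mathbb R^k$, and all Brouwer degrees are taken within this ball. We use three standard facts.

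**(T1)** The degree of $F(x,\cdot)$ on the ball is $1$, by the straight homotopy to the identity. The degree is additive over disjoint open sets that together contain all zeros. If the zeros are nondegenerate, the degree has the same parity as their number [11].

**(T2)** Let $x(t)$ be a path in $X$. Let $\varphi(t,z)$ be a continuous real function that is nonzero whenever $F(x(t),z)=0$. Then the degree of $F(x(t),\cdot)$ on $\{z:\varphi(t,z)>0\}$ is independent of $t$. This is homotopy invariance with a varying domain [11].

**(T3)** Consider a smooth vector bundle of rank $n$ over an $n$-manifold without boundary. Suppose that two smooth sections with only nondegenerate zeros are joined by a smooth homotopy with compact zero set. Then their numbers of zeros have the same parity [12]. Indeed, a perturbation of the homotopy near its zero set makes that set a compact 1-manifold, whose boundary consists of the zeros of the two sections.

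*Proof of Theorem 2.* **Upper bound.** Take
$$
\Phi(x,z)=\frac{(A+I)z+h}{1+|z|^2},\qquad Y(x,z)=z/2.
$$
The map $\Phi$ is bounded, and its fixed points are exactly the zeros of $\nabla\mathcal L$. They exist by Brouwer's theorem, and satisfy $|z|^3\le|z|+1$, so that $|z|<2$. Thus the task is well defined and $(\Phi,Y)$ is an $m$-system for it.

**Lower bound.** Suppose that the task on $X_m$ has a $k$-system with $k=m-1$. Write $\theta(x,z)=2Y(x,z)$.

*Step 1: correct answers avoid a hyperplane.* Let $\theta$ be a correct answer at $x(v,\lambda)$, and write $\theta=tv+\theta_\perp$ with $\theta_\perp\perp v$. Then
$$
\nabla\mathcal L(\theta)=\big(t^3+t|\theta_\perp|^2-t-\lambda\big)v+(1+|\theta|^2)\theta_\perp .
$$
The second term gives $|\theta_\perp|<1/(4(1+t^2))$, and hence $|t||\theta_\perp|^2\le1/32$. The first term then gives $|t^3-t-\lambda|<9/32$. At $t=1/2$, the left-hand side would be $3/8+\lambda>9/32$. Moreover, $t^3-t<1/2$ for all $t\le1/2$. Therefore
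$$
v\cdot\theta\ne\tfrac12\ \text{ for }0\le\lambda\le1,\qquad v\cdot\theta>\tfrac12\ \text{ for }\lambda=1.\tag{4}
$$

If $m=1$, then $k=0$ and $\theta$ is a continuous function of $x$. By (4), it satisfies both $e\cdot\theta>\frac12$ and $-e\cdot\theta>\frac12$ at $x(e,0)=x(-e,0)$, which is impossible. So assume $k\ge1$.

*Step 2: both signs occur an odd number of times.* By Lemma 1, we may replace $\Phi$ by a uniformly close map that is smooth on $\mathbb R^{n_x}\times\mathbb R^k$. By Sard's theorem, after also adding a small constant, all zeros of $F(x(e,0),\cdot)$ are nondegenerate.

For $v=\pm e$, let $n_v$ count those zeros at which $v\cdot\theta>\frac12$. Apply (T2) to the path $\lambda\mapsto x(v,\lambda)$ with $\varphi=v\cdot\theta-\frac12$, as (4) allows. At $\lambda=1$, the set $\{\varphi>0\}$ contains all zeros, so the degree is $1$. By (T1), both $n_e$ and $n_{-e}$ are odd.

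*Step 3: counting pairs.* Abbreviate $F_v=F(x(v,0),\cdot)$ and $\theta_v=\theta(x(v,0),\cdot)$. Both are unchanged under $v\mapsto-v$. Consider the $3k$-manifold
$$
\Omega=\big\{(v,z,z')\in S^k\times\mathbb R^k\times\mathbb R^k:\ v\cdot\theta_v(z)>\tfrac12,\ \ v\cdot\theta_v(z')<-\tfrac12\big\}.
$$
It carries the free involution $(v,z,z')\mapsto(-v,z',z)$. Let $\pi$ be the orthogonal projection onto $e^\perp\cong\mathbb R^k$, and define
$$
H_t(v,z,z')=\big(F_v(z),\ F_v(z'),\ (1-t)(z-z')+t\,\pi(v)\big),\qquad 0\le t\le1.
$$
The involution exchanges the first two components of $H_t$ and negates the third. Hence $H_t$ defines a homotopy of sections of a rank $3k$ vector bundle over the quotient manifold $\Omega/\mathbb Z_2$.

Every zero of every $H_t$ lies in the subset of $\Omega$ where $F_v(z)=F_v(z')=0$. This subset is bounded. It is also closed in $S^k\times\mathbb R^{2k}$: by (4), applied to $v$ and to $-v$, it is unchanged if the two strict inequalities defining $\Omega$ are replaced by weak ones. So the homotopy has a compact zero set.

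The section $H_0$ has no zeros, since the inequalities defining $\Omega$ exclude $z=z'$. The zeros of $H_1$ have $v=\pm e$, so each orbit of zeros has exactly one representative with $v=e$. There are thus $n_en_{-e}$ orbits. They are nondegenerate, because the Jacobian of $H_1$ in the variables $(z,z',v)$ is block triangular, with invertible diagonal blocks $DF_e(z)$, $DF_e(z')$ and $\pi|_{e^\perp}$. Since $n_en_{-e}$ is odd, this contradicts (T3). ∎

### A.3 The dimension of the data bounds the hierarchy

For compact sets, $\Sigma$ is the usual unreduced suspension. It acts on maps by $\Sigma g(t,(1-|t|)p)=(t,(1-|t|)g(p))$, and $\Sigma D^k=D^{k+1}$. Freudenthal's theorem [13, Cor. 4.24] states that for a $(k-1)$-connected CW complex $B$, the suspension map $\pi_i(B)\to\pi_{i+1}(\Sigma B)$ is bijective for $i<2k-1$ and surjective for $i=2k-1$.

**Lemma 2.** *Let $B$ be a $(k-1)$-connected finite complex with $k\ge2$, and let $Q$ be a disc of dimension $q$ with $2\le q\le2k-1$. Let $g:\partial Q\to B$, and let $G:\Sigma Q\to\Sigma B$ extend $\Sigma g$. Then $g$ has an extension $g_1:Q\to B$ such that $G$ is homotopic to $\Sigma g_1$ relative to $\Sigma\partial Q$.*

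*Proof.* Both $B$ and $\Sigma B$ are simply connected, so base points can be ignored. The map $\Sigma g$ extends over the disc $\Sigma Q$, so it is null-homotopic. By injectivity on $\pi_{q-1}(B)$, the map $g$ has some extension $g_0$.

Gluing $G$ and $\Sigma g_0$ along their common boundary gives a difference class in $\pi_{q+1}(\Sigma B)$. By surjectivity, this class is the suspension of some $\omega\in\pi_q(B)$. Change $g_0$ in the interior of $Q$ to a map $g_1$ whose difference class from $g_0$ is $\omega$. Then $G$ and $\Sigma g_1$ have the same difference class from $\Sigma g_0$, so they are homotopic relative to the boundary. ∎

*Proof of Theorem 3.* If $d=0$, then $X$ is finite and every task is on level 0. So let $d\ge1$, and take $s$ and $\Gamma$ as in (3) for some level that contains the task.

Let $\delta>0$ be the distance from $\Gamma$ to the complement of $U$ in $X\times\mathbb R^{n_y}$. Triangulate $X$ with simplices of diameter below $\delta/3$, and tile $\mathbb R^{n_y}$ with a grid of closed cubes of diameter below $\delta/3$. For a closed simplex $\sigma$, let $V_\sigma$ be the union of the cubes that meet $\bigcup_{x\in\sigma}\Gamma_x$. Then $V_\sigma$ is a nonempty finite complex, and
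$$
\sigma\times V_\sigma\subset U,\qquad V_\sigma\subset V_\tau\ \text{ whenever }\sigma\subset\tau .
$$
Call a continuous map $s$ on $X\times D^k$ *$k$-admissible* if $s(x,\zeta)\in\Sigma^kV_\sigma$ whenever $x\in\sigma$, and $s(x,\zeta)=(\zeta,0)$ on $\partial D^k$. The map in (3) is admissible, and every admissible map satisfies (d). It therefore suffices to turn a $(k+1)$-admissible map $s$ into a $k$-admissible map $r$ whenever $k\ge d+1$.

We construct $r$ over the $j$-skeleton of $X$ for $j=0,\dots,d$. At the same time we deform $s$ through admissible maps, so that $s(x,\cdot)=\Sigma r(x,\cdot)$ on that skeleton. Suppose that this has been done over the $(j-1)$-skeleton, and let $\sigma$ be a $j$-simplex. Put
$$
Q=\sigma\times D^k,\qquad B=\Sigma^kV_\sigma .
$$
As a $k$-fold suspension of a nonempty complex, $B$ is $(k-1)$-connected. Also $2\le\dim Q=j+k\le2k-1$.

Define $g:\partial Q\to B$ as $r$ on $\partial\sigma\times D^k$, and as $(\zeta,0)$ on $\sigma\times\partial D^k$. The space $\Sigma Q$ is obtained from $\sigma\times D^{k+1}$ by collapsing the copy of $\sigma$ at each of the two poles of $D^{k+1}$. The map $s$ is constant on each of these copies. It therefore induces a map $G:\Sigma Q\to\Sigma B$, which extends $\Sigma g$.

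Apply Lemma 2, and define $r$ over $\sigma$ to be $g_1$. The homotopy in the lemma deforms $s$ over $\sigma$ into $\Sigma r$. It stays in $\Sigma^{k+1}V_\sigma$, and is stationary over $\partial\sigma$ and on $\partial D^{k+1}$. These homotopies therefore fit together over the $j$-skeleton.

Extend the homotopy over the remaining simplices $\tau$ in order of dimension, by composing with a retraction
$$
\tau\times[0,1]\to(\tau\times\{0\})\cup(\partial\tau\times[0,1]).
$$
This preserves admissibility, because $V_{\tau'}\subset V_\tau$ for every face $\tau'$ of $\tau$. The induction is complete.

For sharpness, apply Theorem 2 with $m=d+1$ to the $d$-dimensional complex $X_{d+1}$. ∎

### A.4 One connection into the input exceeds every level

*Proof of Theorem 4.* **A task on no level.** Suppose that the stated task has a $k$-system, where we may take $k\ge1$. Since $m\ge2$, there is a path $v(t)$ of unit vectors from $e$ to $-e$. Apply (T2) to $x(t)=x(v(t),0)$ and $\varphi(t,z)=v(t)\cdot Y(x(t),z)$. As $x(0)=x(1)$, the map $F(x(0),\cdot)$ has the same degree on $\{e\cdot Y>0\}$ as on $\{e\cdot Y<0\}$. By (T1), these two equal integers sum to $1$, which is impossible.

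**Construction for an arbitrary task.** Each $x\in X$ has a closed neighborhood $X'$ in $X$ and an answer $y$ with $X'\times\{y\}\subset U$. Finitely many of these neighborhoods cover $X$, which gives a compact set $\Gamma\subset U$ with nonempty slices.

Choose a continuous score $c^\circ:X\times[-1,1]^{n_y}\to[0,\frac12]$ that equals $\frac12$ on $\Gamma$ and has compact support $S\subset U$. Let $y^\circ(p)$ clip $p$ to a closed cube inside $(-1,1)^{n_y}$, large enough that $y^\circ(p)=p$ for $(x,p)\in S$. Choose $\delta>0$ such that $(x,p)\in S$ and $|y-p|\le2\delta$ imply $(x,y)\in U$. Build the following PCN.

- Layer 1 has nodes $\xi$ with predictions $\tanh x$, and $n_y$ nodes $\zeta$ with zero incoming weights and biases.
- Layer 2 has nodes with predictions $\tanh\xi$, and nodes with predictions $p=\tanh(K\zeta)$.
- Layers 3 and 4 compute a score node $c$ and a vector $q'$.
- Layer 5 is the output $y$, with prediction $\tanh(Rq')$.

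As in A.1, choose $R$ and layers 3 and 4 so that a forward pass gives
$$
|c-c^\circ(x,p)|\le\tfrac18,\qquad |y-y^\circ(p)|\le\delta\qquad\text{on }X\times[-1,1]^{n_y}.\tag{5}
$$
Finally, connect $c$ to the first input node with weight $\gamma>0$. Give that input node a bias $b$ with $\tanh b<\min_Xx_1$. It remains to choose $\gamma$ and $K$.

The errors of the nodes $\zeta$ equal $\zeta$. Let $\epsilon$ collect the errors of all other free nodes. The graph on the free nodes is acyclic, so $(\zeta,\epsilon)$ are global coordinates on the states. The activities $c$ and $y$ are functions of $(x,p,\epsilon)$ that involve neither $\gamma$ nor $K$. Since tanh is Lipschitz, they are $\Lambda$-Lipschitz in $\epsilon$ for some constant $\Lambda$ independent of $x$ and $p$. The energy is
$$
E_G=C(x)+|\zeta|^2+|\epsilon|^2+\psi_x(c),\qquad \psi_x(c)=\big(x_1-\tanh(b+\gamma c)\big)^2,
$$
where $C(x)$ collects the errors of the other input nodes. It is coercive in $(\zeta,\epsilon)$, so its minimum is attained.

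We have $|\psi_x'|\le4\gamma$ everywhere. By the choice of $b$, there are $\kappa,\gamma_0>0$ such that $\psi_x'(c)\le-\kappa\gamma$ for all $x\in X$, $|c|\le1$ and $\gamma\le\gamma_0$. First fix $\gamma\le\gamma_0$ with $4\gamma\Lambda^2\le\min(\frac18,\delta)$. Then fix $K$ so large that
$$
|\operatorname{artanh}p^*|^2/K^2<\kappa\gamma/8\qquad\text{for all }(x,p^*)\in\Gamma.\tag{6}
$$

**Every minimizer is correct.** Let $(\zeta,\epsilon)$ be a minimizer. Comparing it with $(\zeta,0)$ gives $|\epsilon|^2\le4\gamma\Lambda|\epsilon|$. Hence $c$ and $y$ differ from their values at $\epsilon=0$ by at most $4\gamma\Lambda^2\le\min(\frac18,\delta)$.

Suppose that $(x,p)\notin S$. Then $|c|\le\frac14$ by (5). Take $p^*\in\Gamma_x$, and consider the state $(\zeta^*,0)$ with $\zeta^*=\operatorname{artanh}(p^*)/K$. Its score $c^*$ lies in $[\frac38,\frac58]$, so (6) gives
$$
\psi_x(c)-\psi_x(c^*)\ge\kappa\gamma/8>|\zeta^*|^2.
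$$
This state has lower energy than the minimizer, a contradiction. Thus $(x,p)\in S$. By (5) we get $|y-p|\le2\delta$, and so $y\in U_x$. ∎
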